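\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Robust Chaos in Large Random Rank-One Networks of\\
High-Gain Piecewise Linear Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ saturating piecewise linear neurons with a connection matrix
of rank one is governed by a map of the line. We study this map when the weights
are independent centered Gaussians of variance $1/N$, the thresholds have a fixed
positive continuous density, and the inverse gains are uniform on $[1/a,2/a]$.
For fixed $\delta>0$, the network is shown to be chaotic with probability tending
to one as $a\to\infty$, uniformly over all sizes $N\ge a^{1+\delta}$. On an
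absorbing interval every orbit is exponentially unstable, and almost every orbit
follows an absolutely continuous invariant measure with Lyapunov exponent
$(\frac12+o(1))\log a$. The instability survives all sufficiently small changes
of the connections, including those which raise the rank. For large $a$,
absolutely continuous invariant measures are also obtained, with high probability,
for the Gaussian map which arises when $N\to\infty$. This is an analogue of
Jakobson's theorem for maps with uncountably many critical points.
\end{abstract}

\section{Introduction}

Neural activity is irregular, and a long-standing explanation is that a large
network of excitatory and inhibitory neurons produces chaos by itself. For this
explanation to work, chaos must occur without tuning of the connections, it must
be seen from typical initial states, and it must last. The last requirement is
delicate. A single stable cycle, however long its period and however small its
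immediate basin, may eventually capture almost every trajectory.

Sinha \cite{sinha} showed that one excitatory and one inhibitory neuron with
piecewise linear activation already give sustained chaos, since for suitable
weights their dynamics is that of a tent map. He observed that a network of any
size reduces to a one-dimensional map if the rows of its connection matrix are
proportional, and illustrated this with four neurons. The reduction makes it
possible to ask what a \emph{typical large} network of this kind does. Its map is
no longer like a tent. The slope is a sum of many terms of both signs, so it moves
like a random walk \cite{chen} and comes close to zero many times. Each such place
may support a stable cycle, and the number of these places grows without bound
with the size of the network.

Several lines of work bear on this question. Dynamical mean-field theory describes
chaos in random networks of full rank \cite{scs,clark}, and the effect of low-rank
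structure \cite{mo}, by passing to infinite size. It does not address the eventual
fate of a given finite network. For scalar recurrent networks of random rectifier
units, Chatziafratis, Panageas, Sanford and Stavroulakis \cite{cpss} proved that a
cycle of period three exists with probability bounded below independently of the
width. This gives chaos in the sense of Li and Yorke, a property which is compatible
with almost every orbit tending to a stable cycle. Positive Lyapunov exponents can
be proved for steep maps when fresh noise is added at each step \cite{ls}. Without
noise, the classical results are those of Jakobson \cite{jak}, Benedicks and
Carleson \cite{bc} and Tsujii \cite{tsujii}. They concern smooth maps with finitely
many critical points, and proceed by controlling each critical orbit.

In the present work the question is answered for a random ensemble of rank-one
networks with high gain $a$ and at least $a^{1+\delta}$ neurons. With high
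probability such a network has no stable cycle of any period, and its chaos is
permanent. The probability bound is uniform in the number of neurons. The proof
follows no critical orbit. It discloses the random map a little at a time, in an
order chosen as it goes, so that a weighted count of all the cycles which might
still become stable decreases on average. Sums of negative powers of derivatives
are a familiar measure of hyperbolicity \cite{prs}, and controlling a sum over all
remaining threats goes back to Erd\H{o}s and Selfridge \cite{es}. The new step is
that smallness of the sum itself guarantees that some part of the map can be
disclosed next.

The model and the main theorem are given in section 2. Section 3 develops the
disclosure procedure, and section 4 describes the region where the slope is small.
These are combined in section 5 to prove the theorem. Section 6 treats
perturbations of the connections and the limit of infinitely many neurons. The
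last section lists the questions that remain.

\section{Random Piecewise Linear Network}

Let $F(z)=\min\{1,\max\{0,z\}\}$. The firing rates of $N$ neurons with gains $a_i$,
thresholds $t_i$ and connection weights $W_{ij}$ evolve by
\begin{equation}\label{net}
X^i_{n+1}=F\Big(a_i\Big(\sum_j W_{ij}X^j_n-t_i\Big)\Big).
\end{equation}
Following \cite{sinha}, we take the rows of $W$ to be proportional, and normalize
them so that $W_{ij}=k_j$. Neuron $j$ is excitatory if $k_j>0$ and inhibitory if
$k_j<0$. The variable $z_n=\sum_j k_jX^j_n$ then obeys $z_{n+1}=f(z_n)$, where
\begin{equation}\label{map}
f(z)=\sum_{j=1}^N k_jF\big(a_j(z-t_j)\big)
    =\sum_{j=1}^N c_j\big(\min\{z,e_j\}-t_j\big)_+ .
\end{equation}
Here $c_j=k_ja_j$, and $e_j=t_j+1/a_j$ is the point at which neuron $j$ saturates.
The points $t_j$ and $e_j$ are the \emph{kinks} of $f$. The slope is
\[
f'(z)=\sum_j c_j\,\mathbf 1\{t_j\le z<e_j\}.
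\]

Fix a positive continuous probability density $\rho$ on $\mathbb R$. The
\emph{random network of size $N$ and gain $a$} has independent parameters, with
\[
k_j\sim\mathcal N(0,1/N),\qquad t_j\sim\rho,\qquad
1/a_j\ \hbox{uniform on}\ [1/a,2/a].
\]
The parameters are drawn once, and the dynamics is deterministic. Almost surely
the kinks are distinct.

We write \emph{acip} for an invariant probability measure which is absolutely
continuous with respect to Lebesgue measure. Its \emph{basin} is the set of points
whose time averages converge weakly to it.

\begin{theorem}\label{main}
For each $\delta>0$ there is $c_0>0$ with the following property. Let
$0<\epsilon<1/10$, $A=1+4/\epsilon$ and $\Lambda=[-A,A]$. There is
$a_0=a_0(\rho,\delta,\epsilon)$ such that, for every $a\ge a_0$ and every
$N\ge a^{1+\delta}$, the following statements hold with probability at least
$1-\epsilon$.
\begin{itemize}
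\item[(a)] We have $|f|\le A-1$ on $\mathbb R$, and there is $C_f>0$, depending on
the network, such that
\[
|(f^n)'(z)|\ge C_f\,a^{c_0n}\qquad\hbox{for all } z\in\Lambda,\ n\ge1 .
\]
Either one-sided slope may be used at each visit to a kink. In particular, every
cycle of $f$ is repelling.
\item[(b)] The map $f$ has finitely many ergodic acips, and their basins cover
Lebesgue almost all of $\Lambda$. The Lyapunov exponent of each lies between
$(\frac12-\epsilon)\log a$ and $(\frac12+\epsilon)\log a$.
\end{itemize}
\end{theorem}

The exponent $1+\delta$ cannot be replaced by $1$. If $N<Aa$, the intervals
$[t_j,e_j]$ cannot cover $\Lambda$, so $f$ has a flat segment there and (a) fails.
Flat segments are the source of the superstable cycles found in \cite{sinha}.

\section{Gradual Disclosure of a Random Map}

This section does not use the form (\ref{map}). Let $f$ be a random continuous
piecewise linear map. Fix $p>1$, $\kappa\ge1$ and a compact interval $\Lambda$.
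We describe partial knowledge of $f$ by a weighted graph. Orbits are followed
exactly where $f$ is known, and are allowed to jump where it is not.

\medskip\noindent
{\bf Configurations}: A configuration consists of finitely many laps and nodes,
all determined by the data disclosed so far.

A \emph{lap} is a closed interval $Q$ on which $f$ is known, is monotone, and
satisfies $|f'|\ge s(Q)$ for a specified $s(Q)>0$. Its range is $R(Q)=f(Q)$ and its
weight is $\omega(Q)=\kappa\,s(Q)^{-p}$.

A \emph{node} $v$ consists of a closed interval $D(v)$ and finitely many
\emph{gates}. Each gate $P$ has a range $R(P)$, which is an interval, a tolerance
$\zeta(P)>0$, and a weight satisfying
\begin{equation}\label{tol}
\omega(P)\ge\big(|D(v)|/\zeta(P)\big)^p .
\end{equation}

We add a \emph{source}, which is a gate of range $\Lambda$ and weight $\omega_*$
belonging to no node. We also add \emph{terminals}, which are the set $\Lambda$ and
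the sets $\{y\}$ with $y\in\Lambda$.

\medskip\noindent
{\bf Walks}: Consider a string $e=(P,Q_1,\dots,Q_n,D)$ with $n\ge0$, where $P$ is a
gate, the $Q_i$ are laps, and $D$ is the interval of a node or a terminal. Put
\[
Z_e=\{y:\ f^{i-1}(y)\in Q_i\ \hbox{for}\ 1\le i\le n,\quad f^n(y)\in D\}.
\]
This is a known interval, and
\begin{equation}\label{cyl}
|Z_e|\le |D|\prod_i s(Q_i)^{-1}.
\end{equation}
The string is an \emph{edge} if $Z_e$ meets $R(P)$, and its weight is then
$\omega(P)\prod_i\omega(Q_i)$. A \emph{walk} is a finite nonempty sequence of edges,
each starting at a gate of the node at which the previous one ends. Its weight is
the product of the weights of its edges. Define
\begin{align*}
T&=\hbox{total weight of closed walks (with a marked first edge)},\\
U&=\int_\Lambda\big(\hbox{total weight of walks from the source to }\{y\}\big)\,dy,\\
V&=\hbox{total weight of walks from the source to the terminal }\Lambda .
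\end{align*}

\medskip\noindent
{\bf Opening a node}: To open $v$ is to disclose some further data and to replace
$v$ by new laps and nodes which cover $D(v)$ and are contained in it. Each new lap
or gate $P'$ is the \emph{successor} of one gate $P$ of $v$, and
$R(P')\subset R(P)$. For an interval $Z$, let
\[
\mu(P,Z)=\frac1{\omega(P)}\sum\big\{\omega(P'):\ P'\hbox{ is a successor of }P,\
R(P')\cap Z\ne\emptyset\big\}.
\]
We require that, for every known interval $Z$,
\begin{equation}\label{drift}
\E\big[\mu(P,Z)\mid\hbox{data disclosed before the opening}\big]\le\tfrac12
\qquad\hbox{if }|Z|\le\zeta(P).
\end{equation}

To allow for exceptional maps, fix an event $\mathcal E$. The procedure is
\emph{abandoned} as soon as the conditional probability of $\mathcal E$, given the
disclosed data, is zero. We put $\mu=0$ for an opening which ends in this way. On
$\mathcal E$ there is almost surely no abandonment. Until abandonment, any property
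of the disclosed data which holds on $\mathcal E$ holds almost surely. So the
requirements on laps, ranges and weights need only be checked on $\mathcal E$.

\begin{proposition}\label{disc}
Suppose that every opening satisfies (\ref{drift}), and that the number of possible
openings has a finite bound known at the start. Suppose that initially $V<\infty$
on $\mathcal E$. Let $\Phi_0$ be the initial value of $T+U$, taken to be zero if
the procedure is abandoned at once. Then, outside an event of probability at most
\[
\Prob(\mathcal E^c)+\E\min\{1,\Phi_0\},
\]
the nodes can be opened in such an order that the final configuration has no nodes
and satisfies $U<1$ and $V<\infty$.
\end{proposition}

\begin{proof}
Suppose that the current configuration has a node and that $\Phi=T+U<1$. Call an
edge $e$ between nodes, starting at a gate $P$, \emph{coarse} if $|Z_e|>\zeta(P)$.
By (\ref{tol}) and (\ref{cyl}), a coarse edge from $v$ to $v'$ has weight at least
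\[
\big(|D(v)|/\zeta(P)\big)^p\,\big(\zeta(P)/|D(v')|\big)^p
=\big(|D(v)|/|D(v')|\big)^p .
\]
A closed walk of coarse edges would therefore have weight at least $1$, contrary
to $T<1$. Hence some node $v$ has no coarse edge leaving it. We open the leftmost
such node. An edge ending at a terminal $\{y\}$ has $|Z_e|=0$. Thus (\ref{drift})
applies to every edge out of $v$ which contributes to $\Phi$.

Write a walk of the new configuration as a string of gates and laps, and replace
every successor by the gate of $v$ which it succeeds. The result is a walk of the
old configuration, because the new laps and nodes lie in $D(v)$ and successors have
smaller ranges. If an edge $e$ of this old walk leaves $v$, then the range of the
successor replaced at its start meets $Z_e$. Consequently the new values of $T$,
$U$ and $V$ are at most the old sums with the following \emph{modified weights}:
the weight of each edge $e$ leaving $v$ through $P$ is multiplied by $\mu(P,Z_e)$.

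Let $\Phi^\circ$ be the contribution to $\Phi$ of the walks which never leave $v$.
Let $Y$ be the modified contribution of those which leave $v$ exactly once. By
(\ref{drift}), the conditional expectation of $Y$ is at most $(\Phi-\Phi^\circ)/2$.

A walk which leaves $v$ exactly $j\ge1$ times is obtained from one which leaves it
once by inserting $j-1$ first-return loops at $v$. These loops are themselves
counted in $Y$, so their total modified weight is at most $Y$. If $Y<1/2$, summing
a geometric series shows that the new value of $\Phi$ is at most $\Phi^\circ+2Y$.
The same decomposition shows that $V$ stays finite, since there are finitely many
successors and so the factors $\mu$ are bounded.

Now put $\Psi=\min\{1,\Phi\}$, except that $\Psi=1$ after an opening with $Y\ge1/2$,
and $\Psi=0$ after abandonment. Stop at abandonment, when $\Psi=1$, or when no node
is left. In every case the new value of $\Psi$ is at most $\Phi^\circ+2Y$, whose
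conditional expectation is at most $\Phi$. So $\Psi$ is a nonnegative
supermartingale. It reaches $1$ with probability at most $\E\min\{1,\Phi_0\}$, and
the proposition follows.
\end{proof}

\section{The Region of Small Slope}

We return to the random network. Put
\[
w=1/a,\qquad L=\sqrt a,\qquad m=N/a,\qquad u=L/\sqrt m .
\]
Then $w$ is the order of the width of a linear range, $m\ge a^\delta$ is the order
of the number of unsaturated neurons, and $L$ is the order of a typical slope.
Given the kinks, the $c_j$ are independent centered Gaussians with standard
deviations in $[u/2,u]$. Fix the exponents
\[
\alpha=10^{-2},\qquad\beta=10^{-4},\qquad
\theta=\frac{\alpha\delta}{6(1+\delta)},\qquad\eta=\frac{\epsilon\theta}{24}.
\]
Positive constants $c,C$ may depend on $\rho,\delta,\epsilon$, but not on $a$, $N$
or the level defined below. The gain is taken sufficiently large. ``With high
probability'' means with probability tending to one as $a\to\infty$, uniformly in
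$N\ge a^{1+\delta}$.

\subsection{Levels}

Let $x_1=a^{-\eta}$ and $x_{\ell+1}=x_\ell^{1+\alpha}$. Let $K\ge1$ be the last
$\ell$ for which $mx_\ell^{2+3\beta}\ge1$. Choose $g_\ell$ so that $w/g_\ell$ is a
power of two and
\[
\tfrac12\,w\,x_\ell^{2+2\beta}<g_\ell\le w\,x_\ell^{2+2\beta}.
\]
The multiples of $g_\ell$ are the \emph{points of level $\ell$}, and the closed
intervals between consecutive ones are the \emph{intervals of level $\ell$}. These
grids are nested, and almost surely contain no kink. For $\ell\le K$ we have
$Ng_\ell\ge\frac12x_\ell^{-\beta}$.

A point $z$ of level $\ell$ is \emph{low} (at that level) if $|f'(z)|\le2Lx_\ell$.
Neuron $j$ is \emph{free} in a grid interval $I$ if
\[
t_j\in I\subset[e_j-2w,\,e_j-w],\qquad u/2\le|c_j|\le u .
\]
Write $\Lambda^+=[-A-1,A+1]$.

\begin{lemma}\label{reg}
With high probability the following hold for all $\ell\le K$.
\begin{itemize}
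\item[(i)] Each interval of level $\ell$ in $[-A-2,A+2]$ contains at most
$CNg_\ell$ kinks and has at least $cNg_\ell$ free neurons.
\item[(ii)] The oscillation of $f'$ on each interval of level $\ell$ in $\Lambda^+$
is at most $Lx_\ell$.
\item[(iii)] Among any $n\le w/g_\ell$ consecutive points of level $\ell$ in
$\Lambda^+$, at most $\sqrt n\,x_\ell^{-2\beta}$ are low.
\item[(iv)] $LN^{-2}\le|f'|\le La^\eta$ on $\Lambda^+$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $a\le x_\ell^{-1/\eta}$, there are at most $x_\ell^{-C}$ intervals or strings
of points to consider at level $\ell$. Also $\sum_\ell x_\ell\to0$. For (i)--(iii)
it is therefore enough to bound each failure probability by an arbitrarily high
fixed power of $x_\ell$.

The counts in (i) are binomial with means of order $Ng_\ell$. Chernoff's bound
gives a failure probability at most $2\exp(-cx_\ell^{-\beta})$. For the rest of the
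proof we condition on the kinks, and assume that
\begin{equation}\label{counts}
\hbox{each interval in (i) contains at least $cNg_\ell$ thresholds and at most
$CNg_\ell$ kinks.}
\end{equation}

A neuron has at most one kink in a grid interval. So the jumps of $f'$ in it are
independent Gaussians, with total variance at most
$Cu^2Ng_\ell\le CL^2x_\ell^{2+2\beta}$. By L\'evy's maximal inequality, (ii) fails
on this interval with probability at most $4\exp(-cx_\ell^{-2\beta})$.

For (iii), let $y<z$ be grid points with $z-y=ig_\ell\le w$. The neurons with
thresholds in $(y,z]$ contribute to $f'(z)$ and not to $f'$ on $(-\infty,y]$. Given
the latter, the variance of $f'(z)$ is thus at least $cL^2ix_\ell^{2+2\beta}$, and
$z$ is low with probability at most $Cx_\ell^{-\beta}i^{-1/2}$. Apply this from left
to right, beginning with the grid point just before the string. The expected number
of $q$-element sets of low points is then at most $(Cx_\ell^{-\beta}\sqrt n)^q$.
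By Markov's inequality, (iii) fails for this string with probability at most
$(Cqx_\ell^\beta)^q$, and $q$ is an arbitrary fixed integer.

Finally, the variance of $f'(z)$ is of order $L^2$ throughout $\Lambda^+$. There are
at most $2N+1$ different slopes, so the lower bound in (iv) fails with probability
at most $C/N$. The upper bound follows from the Gaussian tail bound at the points of
level $1$, together with (ii).
\end{proof}

\subsection{Cells}

Take a maximal run of consecutive low points of level $\ell$. The interval between
its first and last points is a \emph{core}, which may be a single point. The two
adjacent intervals of level $\ell$ are its \emph{buffers}. The core and its buffers
together form a \emph{cell} of level $\ell$.

We select cells recursively. At level $1$ we inspect the grid points in $\Lambda^+$,
and keep the cells which lie in $\Lambda^+$ and meet $\Lambda$. For a selected cell
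of level $\ell<K$, we inspect the points of level $\ell+1$ in its core. The cells of
level $\ell+1$ contained in that core are its \emph{children}. From now on, all
cells are selected cells.

Assume the conclusions of Lemma \ref{reg}. By (iii), a run has at most
$x_\ell^{-4\beta}$ points. So a cell of level $\ell$ has length at most
\[
d_\ell=w\,x_\ell^{2-3\beta}.
\]
By (ii), $|f'|\le3Lx_\ell$ on the cell. On each buffer, $f'$ has constant sign and
$|f'|\ge Lx_\ell$. In particular, the ends of the core are not low at level $\ell+1$.

For $\ell<K$, it follows that every grid interval of level $\ell+1$ in the core with
a low endpoint belongs to a child. Hence, on each component of the complement of the
children in the cell, $f'$ has constant sign and $|f'|\ge Lx_{\ell+1}$. By (iii),
the number of children is at most
\begin{equation}\label{children}
(d_\ell/g_{\ell+1})^{1/2}\,x_{\ell+1}^{-2\beta}\le x_\ell^{-\alpha-5\beta}.
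\end{equation}

\subsection{Hidden heights}

Moving one threshold in each buffer of a cell can raise or lower the graph over the
core, while leaving it unchanged outside the cell. This is the randomness that we
shall disclose gradually.

\begin{lemma}\label{heights}
There is a $\sigma$-field $\mathcal G$ determining the cells, and a finite family of
hidden variables for each cell, with the following properties. Given $\mathcal G$,
the families are independent and together determine $f$. Outside the interior of a
cell $v$, the map does not depend on the family of $v$. On the core of $v$, it
depends on that family only through an additive constant $\xi_v$. With high
probability, the following hold for the conditional laws of all cells.
\begin{itemize}
\item[(i)] If $v$ has level $\ell<K$, the density of $\xi_v$ is at most
$C/(Lw\,x_\ell^{3+3\beta})$.
\item[(ii)] If $v$ has level $K$, its family consists of $\xi_v$ alone. This variable
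ranges over a known interval of length between $ug_K/4$ and $ug_K$, and its density
is within constant factors of the uniform density.
\end{itemize}
\end{lemma}

\begin{proof}
Use $(t_j,e_j,c_j)$ as coordinates. First disclose all $e_j$ and $c_j$, the cells,
the list of free neurons in each buffer, and the thresholds of all other neurons.

The cells were found by inspecting $f'$ at points none of which is interior to a
buffer. Moving a free threshold within its buffer, with $e_j$ and $c_j$ fixed,
changes none of these values and none of the disclosed data. The undisclosed
thresholds are therefore conditionally independent. The density of $t_j$ on its
buffer is proportional to
\[
\rho(t)\,(e_j-t)\exp\big(-Nc_j^2(e_j-t)^2/2\big).
\]
Since $w\le e_j-t\le2w$ and $Nu^2w^2=1$, this is within constant factors of the
uniform density.

In each cell, pair the free neurons of the left buffer with those of the right
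buffer, in order of their labels. Disclose the unpaired thresholds, and disclose
$c_it_i+c_jt_j$ for every pair $(i,j)$. The pairs remain independent. Each is now
described by the single variable $-c_it_i$, where $i$ is its left member. At level
$\ell$ this variable ranges over a known interval of length at most $ug_\ell$, with
density within constant factors of uniform.

Call a pair \emph{good} if this length is at least $ug_\ell/4$. A pair is good
whenever both thresholds lie in the middle halves of their buffers. Before the sums
are disclosed, this happens with probability at least $c$, independently for
different pairs. By Lemma \ref{reg}(i), Chernoff's bound and the same union bound as
before, with high probability every cell of level $\ell$ has at least $cNg_\ell$ good
pairs. Disclose all pairs which are not good, and in each cell of level $K$ disclose
all good pairs but the first. This defines $\mathcal G$. The remaining variables
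$-c_it_i$ of a cell $v$ form its family, and $\xi_v$ is their sum.

By (\ref{map}), the thresholds of a pair do not affect $f$ to the left of the cell.
They contribute $-c_it_i$ on the core, and the known quantity $-c_it_i-c_jt_j$ to
the right of the cell. This proves the assertions about $f$, and (ii).

For (i), we use the fact that a sum of $n$ independent variables with densities at
most $M$ has density at most $M\sqrt{2/n}$ \cite{bob}. It gives the bound
$C/(ug_\ell\sqrt{Ng_\ell})$. Since $ug_\ell\sqrt{Ng_\ell}=Lw(g_\ell/w)^{3/2}$,
statement (i) follows.
\end{proof}

\section{Large Network Dynamics}

We now prove Theorem \ref{main}. Let $\mathcal E$ be the event on which the
conclusions of Lemmas \ref{reg} and \ref{heights} hold. We apply Proposition
\ref{disc}, with $\mathcal G$ disclosed at the start, and with
\[
p=1+\theta,\qquad\kappa=L^\theta a^{-6\eta}\ge a^{\theta/4},\qquad\omega_*=a^{-2}.
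\]

A cell becomes a node once the hidden variables of all its ancestors are known. The
value of $f$ at its left endpoint is then known too. A cell of level $\ell$ is given
one gate, whose range is the interval of radius $20Lx_\ell d_\ell$ about this value.
The weight and tolerance of the gate are
\[
\omega_\ell=\kappa L^{-p}x_\ell^{-3/2},\qquad\zeta_\ell=Lw\,x_{\ell+1}^3 .
\]
Condition (\ref{tol}) holds because $d_\ell/\zeta_\ell=L^{-1}x_\ell^{-1-3\alpha-3\beta}$
and $p(1+3\alpha+3\beta)<3/2$. We examine in turn the initial configuration, the
opening of a cell with $\ell<K$, and the opening of a cell with $\ell=K$.

\subsection{The initial configuration}

The initial nodes are the cells of level $1$. The initial laps are the remaining
intervals of level $1$ which meet $\Lambda$, with $s(Q)=Lx_1$. On $\mathcal E$ these
nodes and laps cover a neighborhood of $\Lambda$.

Label each of them by its left endpoint $z$, and put $h=Lwa^\eta$. Each has length
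at most $h$ and weight at most $\omega_1$, and its range lies within $h$ of $f(z)$.
Thus walks are dominated by paths of the matrix
\[
M(z,z')=\omega_1\,\mathbf 1\{|f(z)-z'|\le2h\},
\]
indexed by the points of level $1$ in $\Lambda^+$. There are at most $a^{3/2}$
indices. Every row sum is at most
\begin{equation}\label{row}
5\omega_1h/g_1\le10\,a^{-6\eta+3\eta/2+\eta+(2+2\beta)\eta}\le a^{-\eta}.
\end{equation}
So on $\mathcal E$ we have $V\le3a^{-1/2}$, $U\le|\Lambda|V$ and
$T\le\sum_{q\ge1}\operatorname{tr}M^q$. By (\ref{row}), the sum of the terms with
$q>q_0=\lceil2/\eta\rceil$ tends to zero.

Let $\Sigma$ be the total weight of the simple cycles of $M$ of length at most $q_0$.
Every closed path decomposes into simple cycles, and a given list of cycles arises
from a bounded number of paths of length at most $q_0$. Hence
\[
\sum_{q\le q_0}\operatorname{tr}M^q\le C(\Sigma+\dots+\Sigma^{q_0}).
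\]

To bound $\Sigma$, condition only on the kinks and assume (\ref{counts}). Let
$z_1<\dots<z_q$ be indices, and let $z_0$ be the grid point just to the left of
$\Lambda^+$. A neuron with threshold in $(z_{i-1},z_i-2w]$ contributes $k_j$ to
$f(z_i)$, and nothing to the earlier values. If $z_i-z_{i-1}\ge4w$, the variance of
$f(z_i)$ given the earlier values is therefore at least $c(z_i-z_{i-1})$. So $f(z_i)$
lies in a prescribed interval of length $4h$ with conditional probability at most
\[
Ch\,(z_i-z_{i-1})^{-1/2}.
\]
This bound also holds for smaller gaps, because $h\ge\sqrt w$. Its sum over all
possible gaps is at most $Ch/g_1$. The conditional expectation of $\Sigma$ is thus
at most $\sum_{q\le q_0}q!\,(C\omega_1h/g_1)^q$, which tends to zero by (\ref{row}).
Since $\Prob(\mathcal E^c)\to0$, we obtain, uniformly in $N$,
\begin{equation}\label{start}
\E\min\{1,\Phi_0\}\longrightarrow0 .
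\end{equation}

\subsection{$\ell<K$}

To open a cell $v$ of level $\ell<K$, disclose its hidden variables. The successors
of its gate are the gates of its children, and the closures of the components left
when the children are removed. The latter are laps with $s(Q)=Lx_{\ell+1}$. Since
$|f'|\le3Lx_\ell$ on $v$, all the new ranges lie in the old one.

Write $x=x_\ell$, and let $|Z|\le\zeta_\ell$. By (\ref{children}), the laps contribute
at most
\[
2x^{-\alpha-5\beta}\,x^{3/2-p(1+\alpha)}\le\tfrac14
\]
to $\mu(P,Z)$.

The range of a child is a known interval translated by $\xi_v$. The variable $\xi_v$
is independent, given $\mathcal G$, of everything disclosed before this opening. By
Lemma \ref{heights}(i), the range meets $Z$ with probability at most
\[
\frac{C\,(40Lx_{\ell+1}d_{\ell+1}+\zeta_\ell)}{Lw\,x^{3+3\beta}}
\le Cx^{3\alpha-7\beta}.
\]
The ratio of the weights is $\omega_{\ell+1}/\omega_\ell=x^{-3\alpha/2}$. The expected
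contribution of all the children is therefore at most
\[
x^{-\alpha-5\beta}\cdot Cx^{3\alpha-7\beta}\cdot x^{-3\alpha/2}
=Cx^{\alpha/2-12\beta}\le\tfrac14 .
\]
This proves (\ref{drift}). The estimate improves as the level increases, which is
why no upper bound on $N$ is needed.

\subsection{$\ell=K$}

A cell $v$ of the last level may contain individual segments with very small slope.
We deal with these by disclosing $\xi_v$ in several stages.

Write $x=x_K$ and $d=d_K$. The definition of $K$ gives $x^{-2}\le m\le x^{-2-3\alpha}$.
Since $N\le m^{1+1/\delta}$, the choice of $\theta$ gives
\begin{equation}\label{Nx}
N^{2\theta}\le x^{-\alpha}.
\end{equation}
By Lemma \ref{heights}(ii), $\xi_v$ ranges over an interval $\Xi_0$ whose length $H_0$
satisfies
\begin{equation}\label{H0}
Lx^{1+2\alpha}d\le H_0\le Lxd .
\end{equation}

The \emph{atoms} of $v$ are its two buffers and the maximal intervals of linearity of
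$f$ within its core. By Lemma \ref{reg}(i), there are at most $CNd+3\le x^{-4\alpha}$
atoms. For a buffer put $s(Q)=Lx$, and for any other atom let $s(Q)$ be the modulus
of its slope. These numbers are known from $\mathcal G$. On $\mathcal E$ we have
$s(Q)\le|f'|\le3s(Q)$ on $Q$, and $LN^{-2}\le s(Q)\le3Lx$. By (\ref{Nx}),
\begin{equation}\label{small}
s(Q)^{-\theta}\le L^{-\theta}x^{-\alpha}.
\end{equation}
Each atom contains a point of the core. Fix one, and write the value of $f$ there as
$y_Q+\xi_v$, where $y_Q$ is known.

Let $b=\lceil x^{-\alpha}\rceil$ and $J=\lceil1/\theta\rceil$. Divide $\Xi_j$ into $b$
equal parts, and let $\Xi_{j+1}$ be the part containing $\xi_v$. Put
\[
H_j=|\Xi_j|=H_0b^{-j},\qquad\sigma_j(Q)=\max\{H_j/d,\ s(Q)\}.
\]
By (\ref{Nx}) and (\ref{H0}), $H_J\le LN^{-2}d$. So $\sigma_j(Q)=s(Q)$ for $j\ge J$.

At stage $j$, where $0\le j\le J$, the interval $\Xi_j$ is known. The cell is then a
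node with one gate $(Q,j)$ for each atom. Its range is the closed
$3s(Q)d$-neighborhood of $y_Q+\Xi_j$, and its weight and tolerance are
\[
\omega(Q,j)=B^{J+1-j}\,\frac{\kappa L^{-\theta}x^{-3\alpha}}{\sigma_j(Q)},
\qquad\zeta(Q,j)=d\,\sigma_{j+1}(Q).
\]
Here $B\ge2$ is a constant chosen below. Condition (\ref{tol}) holds because, by
(\ref{small}),
\[
\sigma_{j+1}(Q)^{-p}\le L^{-\theta}x^{-\alpha}\,b/\sigma_j(Q)\le\omega(Q,j).
\]
It remains to check (\ref{drift}) for three kinds of opening.

\medskip\noindent
{\bf First opening}: Nothing is disclosed, and the single gate of the cell is
succeeded by the gates $(Q,0)$. On $\mathcal E$ their ranges lie within $13Lxd$ of the
value of $f$ at the left endpoint of the cell, and hence in the old range. By
(\ref{H0}), their total weight is at most
$B^{J+1}\kappa L^{-p}x^{-1-9\alpha}\le\omega_K/2$.

\medskip\noindent
{\bf Intermediate openings}: For $j<J$ we disclose $\Xi_{j+1}$. The gate $(Q,j)$ has
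the single successor $(Q,j+1)$. If $|Z|\le\zeta(Q,j)$, the new range can meet $Z$ only
when $\xi_v$ lies in a known interval of length
\[
|Z|+2H_{j+1}+6s(Q)d\le9d\,\sigma_{j+1}(Q).
\]
The conditional density of $\xi_v$ on $\Xi_j$ is at most $C/H_j$. So the probability
of meeting $Z$ is at most $C\sigma_{j+1}(Q)/\sigma_j(Q)$ when $\sigma_j(Q)=H_j/d$.
Otherwise $\sigma_{j+1}(Q)=\sigma_j(Q)$, and the same bound is trivial. Hence
$\E\mu\le C/B$, and we choose $B$ to make this at most $1/2$.

\medskip\noindent
{\bf Last opening}: We disclose $\xi_v$. The gate $(Q,J)$ is succeeded by the lap $Q$,
whose image lies in the range of that gate. By (\ref{small}), its weight
$\kappa s(Q)^{-p}$ is at most $\omega(Q,J)/2$.

\subsection{Expansion and invariant measures}

We first bound the range of $f$. We have
\[
f(z)=\int_0^1\sum_jk_j\,\mathbf 1\{t_j+r/a_j\le z\}\,dr .
\]
For fixed $r$ and fixed kinks, the integrand, as a function of $z$, is a random walk
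of total variance $1$. Doob's inequality gives $\E\sup|f|\le2$. So $\sup|f|\le A-1$
with probability at least $1-\epsilon/2$.

Together with Proposition \ref{disc} and (\ref{start}), this shows the following for
large $a$. With probability at least $1-\epsilon$, the event $\mathcal E$ holds,
$\sup|f|\le A-1$, and a neighborhood of $\Lambda$ is covered by laps for which $U<1$
and $V<\infty$.

Take $z\in\Lambda$, and choose a side at each of $z,f(z),\dots,f^{n-1}(z)$. The laps on
the chosen sides form a walk from the source to $\Lambda$. Its weight is at least
$a^{-2}\kappa^n|(f^n)'(z)|^{-p}$ and at most $V$. Therefore
\[
|(f^n)'(z)|\ge(a^2V)^{-1/p}\,\kappa^{n/p},
\]
which proves (a) with $c_0=\theta/8$.

Distinct preimages of a point $y$ under $f^n$ give distinct strings of laps. A change
of variables now yields
\begin{equation}\label{moment}
\sum_{n\ge1}\kappa^n\int_\Lambda|(f^n)'(z)|^{-\theta}dz
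=\int_\Lambda\sum_{n\ge1}\kappa^n\sum_{z\in\Lambda\cap f^{-n}(y)}|(f^n)'(z)|^{-p}\,dy
\le a^2U<a^2 .
\end{equation}
This bound does not depend on $N$. It implies that $\kappa^n|(f^n)'(z)|^{-\theta}\to0$
for almost every $z\in\Lambda$. Using Lemma \ref{reg}(iv) for the upper bound, we get
for these $z$
\begin{equation}\label{lyap}
\Big(\frac12-\frac\epsilon4\Big)\log a\le\liminf_{n\to\infty}\frac{\log|(f^n)'(z)|}n
\le\limsup_{n\to\infty}\frac{\log|(f^n)'(z)|}n\le\Big(\frac12+\eta\Big)\log a .
\end{equation}

By (a), some iterate of $f$ is a piecewise linear map of $\Lambda$ with all slopes
greater than $2$ in modulus. Such a map has finitely many ergodic acips, whose basins
cover almost every point \cite{lasota,liyorke}. Averaging each of them over one
period of the iterate gives the same statement for $f$. Their exponents obey
(\ref{lyap}) by the ergodic theorem. This proves (b) and completes the proof of
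Theorem \ref{main}.\hfill$\square$

\section{Extension to Perturbed and Infinite Networks}

The restriction to rank one need only hold approximately. In other words, the chaos
is robust, in the spirit of \cite{byg}.

\begin{theorem}\label{robust}
Let a rank-one network have distinct kinks and satisfy Theorem \ref{main}(a). Then
its parameters have a neighborhood, in the space of all $N\times N$ matrices, gains
and thresholds, with the following property. For every network (\ref{net}) in this
neighborhood and every orbit $X_0,X_1,\dots$ in $[0,1]^N$, the product of the Jacobian
matrices at $X_n,\dots,X_1$ grows exponentially in norm. A neuron exactly at a kink
may be counted as either saturated or unsaturated.
\end{theorem}

\begin{proof}
Write $k=(k_1,\dots,k_N)^{\top}$, and choose $n$ with $|(f^n)'|\ge4$ on $\Lambda$.
Since $|f|\le A-1$, all nearby networks satisfy $k\cdot X_j\in\Lambda$ for $j\ge1$.

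Consider the sets of unsaturated neurons along $n$ consecutive steps of such an
orbit. By compactness, if the network is close enough, the same sets occur along an
orbit of the unperturbed network in $\Lambda$, for some choice of sides at kinks.

An unperturbed Jacobian has the form $rk^{\top}$, where $k\cdot r$ is the
corresponding slope of $f$. So each product of $n$ perturbed Jacobians is close to
one of finitely many matrices $rk^{\top}$ with $|k\cdot r|\ge4$. Choose $C_1$ larger
than $1/|k|$ and larger than $|r|+1$ for all these $r$. For a small enough
neighborhood, each product preserves the cone $\{y:|y|\le C_1|k\cdot y|\}$, and
multiplies $|k\cdot y|$ by at least $3$ on it. This gives exponential growth.
\end{proof}

When $N\to\infty$ at fixed gain, the map (\ref{map}) converges in law to a centered
Gaussian process $f_\infty$, as in \cite{neal}. Its covariance is
\[
\E f_\infty(z)f_\infty(z')=\E\,F\big(a_1(z-t_1)\big)F\big(a_1(z'-t_1)\big).
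\]
The limit is continuously differentiable and has true critical points, so it cannot
be uniformly expanding. Nevertheless its typical orbits remain chaotic.

\begin{theorem}\label{infinite}
Let $\rho$, $\epsilon$ and $\Lambda$ be as in Theorem \ref{main}. For every
sufficiently large $a$, the following hold with probability at least $1-\epsilon$.
The map $f_\infty$ sends $\Lambda$ into itself and has uncountably many critical points
there. Lebesgue almost every $z\in\Lambda$ lies in the basin of an ergodic acip of
$f_\infty$, and has lower and upper Lyapunov exponents between
$(\frac12-\epsilon)\log a$ and $(\frac12+\epsilon)\log a$.
\end{theorem}

\begin{proof}
Take $\delta=1$, fix $a\ge a_0$, and write $f_N$ for the map with $N$ neurons. The pair
$(f_N(-A),f_N'|_\Lambda)$ is a normalized sum of independent, identically distributed,
centered terms. Each term of $f_N'$ is the indicator of an interval times a
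square-integrable factor. The central limit theorem for Vapnik--Chervonenkis classes
\cite{vw} shows that the pair converges in law, in the uniform norm, to
$(f_\infty(-A),f_\infty'|_\Lambda)$.

The variance of $f_\infty'(z)-f_\infty'(z')$ is at most $C_a|z-z'|$ on $\Lambda$. So
$f_\infty'$ is H\"older continuous with every exponent below $1/2$. By Skorokhod's
representation theorem we may assume that $f_N\to f_\infty$ and $f_N'\to f_\infty'$
uniformly on $\Lambda$, almost surely.

With probability at least $1-\epsilon$, infinitely many of the $f_N$ satisfy
(\ref{moment}), $f_N(\Lambda)\subset\Lambda$ and $\sup_\Lambda|f_N'|\le La^\eta$. The
last two properties pass to the limit. Along this subsequence,
$(f_N^n)'\to(f_\infty^n)'$ pointwise for each $n$. By Fatou's lemma, the sum in
(\ref{moment}) is at most $a^2$ for $f_\infty$. Hence (\ref{lyap}) holds almost
everywhere for $f_\infty$.

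We now use a theorem of Delplanque \cite{del}. Let $g$ be a $C^r$ map of a compact
interval, with $r>1$. Then Lebesgue almost every point whose Lyapunov exponent exceeds
$r^{-1}\log\sup|g'|$ lies in the basin of an ergodic acip. This applies to $f_\infty$
with $r=5/4$, since $\frac12-\frac\epsilon4>\frac45(\frac12+\eta)$.

It remains to count the critical points. By (\ref{lyap}), $f_\infty$ is not monotone
on $\Lambda$, so $f_\infty'$ has a zero in its interior. On a fixed interval shorter
than $w$, the increments of $f_\infty'$ are independent, and form a Brownian motion up
to a smooth, strictly increasing change of time. Given these increments, the initial
value still has positive variance, owing to the neurons whose linear range covers the
whole interval. The law of $f_\infty'$ there is thus equivalent to that of a
time-changed Brownian motion with an independent Gaussian starting point. So
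$f_\infty'$ almost surely has no isolated zero, and its zero set is uncountable.
\end{proof}

\section{Discussion and Future Work}

For the ensemble studied here, permanent chaos needs no tuning. Once the gain is
high, a single probability bound covers every size from $a^{1+\delta}$ to infinity.
The result also shows that a typical network of this kind contains no stable fixed
point or cycle that could serve as a stored pattern. The mixture of periodic and
chaotic attractors proposed in \cite{sinha} for associative memory has to be put in by
some further mechanism, such as learning, adaptation of the gain, or saturation of all
the neurons at once.

Several restrictions remain. The gain required by the proof is very large, and we
have not estimated the gain at which chaos first becomes likely. The case of exactly
equal gains is not covered, since the proof moves a threshold while keeping its
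saturation point fixed. The neighborhood in Theorem \ref{robust} depends on the
network, so that theorem says nothing about typical matrices of higher rank.

Sizes between $a$ and $a^{1+\delta}$ are also not covered. One expects flat segments to
disappear when $N$ is of order $a\log a$, and it would be interesting to know whether
superstable cycles give way to chaos at exactly this point. Another question is
whether, at every gain, almost every orbit of $f_\infty$ is almost surely attracted to
a cycle or governed by an acip. Finally, connection matrices of rank two or more lead
to maps in higher dimensions. Their critical sets need not break up into small cells,
and the disclosure procedure would have to be changed.

\end{document}
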